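# Minimax Gradient Learning with Ordered Classes in Multidividing Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for learning the gradient of an ontology function when the sample is divided into classes ordered by that function. Suppose that the gradient lies in the reproducing kernel Hilbert space of a $C^3$ kernel, the marginal density is bounded above and below, and the classes resolve the score to accuracy $\Delta$. From $m$ samples in dimension $n$, the minimax $L^2$ error over such kernels has order
$$\min\Big\{m^{-\frac{n+3}{4n+10}},\ \max\big\{(\Delta/m)^{1/5},\ m^{-2/7}\big\}\Big\}.$$
Thus fine classes give the one-dimensional rate $m^{-2/7}$ in every dimension. For $n\ge2$, no method that ignores the classes attains it. The exponent in the theorem of Gao and Zhu is below $1/(6n+34)$. We also obtain the sharp rate for every higher order of smoothness.

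## 1. Introduction and Motivations

An ontology is a graph whose vertices are concepts. In the learning approach, each vertex is coded by a vector $v\in\mathbb R^n$, and concepts are compared through a real score $f_\rho(v)$. The gradient $\nabla f_\rho$ shows which attributes drive the score. In the multidividing setting, experts also sort the vertices into $k$ classes, called rates in [1], so that earlier classes have higher scores.

Mukherjee and Zhou [2] introduced gradient learning through a weighted Taylor loss. Dong and Zhou [3] analysed its gradient descent version. Mukherjee, Wu, and Zhou [4] replaced $n$ in the learning rate by an intrinsic dimension. Stone [5] found the optimal rates for derivatives in classical smoothness classes, and related bounds for kernel ridge regression appear in [6–8]. None of these works uses ordered classes.

Xu et al. [9] studied regression with a ranked sample, which is the closest earlier use of order information. For Hölder smoothness $s\le1$ and $m$ ranked and labelled points, their squared error is $m^{-2/3}+m^{-2s/n}$ up to logarithms. This bound concerns the function rather than its gradient, and its second term deteriorates with $n$.

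Gao and Zhu [1] carried the iteration of [3] to the multidividing setting. Their main result [1, Theorem 13] assumes a $C^3$ kernel $K$, $\nabla f_\rho\in\mathcal H_K^n$, a bounded $\tau$-Hölder density with $\tau\le2/3$, and a boundary condition. For class sizes $m_1,\dots,m_k$, it bounds the $L^2$ error by a multiple of $(\sum_j1/m_j)^{\theta}\log(4/\delta)$. This leaves three difficulties:

(i) every admissible choice of parameters has $\theta<\tau/(4n+8+22\tau)\le1/(6n+34)$;

(ii) the effective sample size is at most $m/k^2$, so finer classes make the bound worse;

(iii) the order of the classes is not exploited, and the iteration can fail when this order is present.

*Example 1.* Let $V=[0,1]$ carry the uniform measure. Let $K(u,v)=\chi(u-v)$, where $\chi$ is the autoconvolution of a smooth, even, nonnegative function that is positive exactly on $(-1/8,1/8)$. Take $f_\rho'=-\sum_{j=0}^8K(j/8,\cdot)<0$. The classes $[0,1/2]$ and $(1/2,1]$ are ordered by $f_\rho$. The iteration [1, (7)] only adds kernel sections centred in the first class, so all iterates vanish on $[3/4,1]$. We therefore read the bound of [1] as a statement about classes with a common distribution.

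In this paper, we give an algorithm that uses the order, and we prove matching upper and lower bounds (Theorems 14 and 15). The sharp rate requires a density bounded below, but neither Hölder continuity nor a boundary condition. Without the lower bound on the density, the same algorithm still has exponent $1/12$ in every dimension, which exceeds every exponent in (i). The vertex space is convex throughout.

*Example 2.* Let $K\in C^3$, and let the classes be $k$ score bands whose widths are of order $1/k$, with unknown thresholds. For $m^{(n+5)/(4n+10)}\le k\le m^{3/7}$, our rate is $(mk)^{-1/5}$. For larger $k$ it is $m^{-2/7}$, and further refinement cannot help in the worst case.

Section 2 sets out the model, and Section 3 describes the algorithms. Section 4 contains the proofs. Section 5 compares the learning rates.

## 2. The Gradient Learning Model in Multidividing Setting

Let $V\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\nu$ be normalized Lebesgue measure on $V$. Let $\rho$ be a probability measure on $V\times\mathbb R$ with marginal $\rho_V$, and put $f=f_\rho=\mathbb E[y\mid v]$. The norms of $L^2(\nu)$ and $L^2(\rho_V)$, for scalar or vector functions, are $\|\cdot\|$ and $\|\cdot\|_\rho$.

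We observe $m$ independent pairs $(v_i,y_i)\sim\rho$ and their classes $r(v_i)$. The measurable map $r:V\to\{1,\dots,k\}$ is unknown. Our assumptions are as follows.

**(A1)** $|y|\le M$. The Mercer kernel satisfies $\|K\|_{C^\sigma(V\times V)}\le\kappa^2$ for an integer $\sigma\ge3$, and $\|\nabla f\|_{\mathcal H_K^n}\le R$.

**(A2)** $d\rho_V=p\,d\nu$, where $p$ is unknown and $c_\rho^{-1}\le p\le c_\rho$.

**(A3)** For some $\Delta>0$, $r(u)\ge r(v)$ implies $f(u)\le f(v)+\Delta$.

Condition (A3) holds if the classes are ordered by $f$ and $f$ varies by at most $\Delta$ on each class. It also permits errors of size $\Delta$ in the ordering. For $\Delta=2M$ it is no restriction, so uninformative classes are covered too.

Positive constants $c,C$ depend only on $V,\sigma,\kappa,R,M,c_\rho$. In particular, they do not depend on $k,\Delta,m$ or $\delta$.

Put $\beta=1+\sigma/2$ and $q=\lceil\beta\rceil-1\ge2$. Fix $v_0\in V$, and define the Hilbert space of potentials
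$$\mathcal G=\{g\in C^1(V):\nabla g\in\mathcal H_K^n\},\qquad \|g\|_{\mathcal G}^2=g(v_0)^2+\|\nabla g\|_{\mathcal H_K^n}^2 .$$
Then $f$ belongs to $\mathcal B=\{g:\|g\|_{\mathcal G}\le R+M\}$.

We use the derivative reproducing property [10]: $\partial^\gamma u(v)=\langle u,\partial_v^\gamma K_v\rangle_K$ for $u\in\mathcal H_K$ and $2|\gamma|\le\sigma$. For $|\gamma|=q-1$, the squared distance between the representers at $u$ and $v$ is a mixed second difference of $\partial_u^\gamma\partial_v^\gamma K\in C^{2(\beta-q)}$. It is therefore at most $C|u-v|^{2(\beta-q)}$. Hence
$$\|g\|_{C^q}\le C\|g\|_{\mathcal G},\qquad |\partial^\gamma g(u)-\partial^\gamma g(v)|\le C\|g\|_{\mathcal G}|u-v|^{\beta-q}\quad(|\gamma|=q),\tag{1}$$
where $\|g\|_{C^q}=\max_{|\gamma|\le q}\sup|\partial^\gamma g|$. Let $\Phi_v\in\mathcal G$ represent evaluation at $v$.

The learning rate will be
$$\varepsilon=\varepsilon(m,\Delta)=\min\Big\{m^{-\frac{n+\sigma}{4n+2\sigma+4}},\ \max\Big\{\Big(\frac{\Delta^{\sigma-2}}{m}\Big)^{\frac1{\sigma+2}},\ m^{-\frac{\sigma+1}{2\sigma+8}}\Big\}\Big\}.\tag{2}$$
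Equivalently, $\varepsilon=m^{-1/4}h^{\beta/2-1}$, where
$$h=\min\big\{h_n,\max\{h_1,(m\Delta^4)^{1/(2\beta)}\}\big\},\qquad h_j=m^{-1/(2\beta+2j)} .$$
Set $d=h\varepsilon$ and $D=md^2=\sqrt m\,h^\beta$. Direct substitution gives
$$h^{-1}\le D\le h^{-n},\qquad D\ge m^{\frac1{2\beta+2}},\qquad d\ge m^{-\frac{2\beta+1}{4\beta+4}}.\tag{3}$$
Moreover, $d\ge\Delta$ if $h<h_n$, and $d\le\Delta$ if $h>h_1$.

## 3. Description of the Algorithms

The basic algorithm uses two independent samples $\mathbf z$ and $\mathbf z'$, each of size $m$. Here $m$ is a power of two exceeding a large constant $m_0$. List each sample by decreasing class index, breaking ties by the order of drawing. Call $g$ *ordered on* $\mathbf z$ if
$$g(v_i)\le g(v_j)+\Delta\qquad\text{for all } i\le j,$$
and similarly for $\mathbf z'$. By (A3), $f$ is ordered on both samples.

**Local derivatives.** Fix a ball $O\subset V$. For $0<s\le1$, the ball $O_{v,s}=(1-s)v+sO$ lies in $V$. Let $A_su(v)$ be the gradient at $v$ of the $L^2(O_{v,s})$ projection of $u$ onto polynomials of degree at most $q$.

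For $j\ge0$ put
$$s_j=2^{-j}h,\qquad \varepsilon_j=m^{-1/4}s_j^{\beta/2-1},\qquad T_j=A_{s_{j+1}}-A_{s_j}.$$
Let $\Pi_j$ project onto the left singular vectors of $T_j:\mathcal G\to L^2(\nu)^n$ with singular value above $\varepsilon_j$. Define
$$B=\sum_{j\ge0}\Pi_jT_j,\qquad \hat f=\arg\min_{g\in\mathcal G}\Big\{\sum_{i=1}^m(y_i-g(v_i))^2+\|g\|_{\mathcal G}^2\Big\}.$$

The next two constructions are used only when $h<h_n$.

**Blocks.** The lower blocks are $I=\{N+1,\dots,2N\}$ for $N=1,2,4,\dots,m/4$. The upper blocks are their images under $i\mapsto m+1-i$. Together they partition $\{2,\dots,m-1\}$. For a block of length $N$, put
$$a_N=d\Big(1+\frac{m}{N\log m}\Big)^{1/2},\qquad D_N=1+D\,(N/m)^{1/(2n)} .$$
Then
$$a_N\ge d\ge\Delta,\qquad Na_N^2\ge \frac D{\log m},\qquad \sum_I(Na_N^2+D_N)\le CD.\tag{4}$$
Call the block *active* if $a_N\le1$.

Take the orthonormal Haar basis of $\mathbb R^I$. Level $l$ consists of the vectors supported on the dyadic intervals of length $N2^{-l}$, and we put the constant vector in level $0$. For $\psi$ in level $l$, set $\lambda_\psi=2M(l-\log_2D_N)_+$. Define
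$$H_I(u)^2=\sum_\psi\big(|\langle u,\psi\rangle|-\lambda_\psi\big)_+^2 .$$

**Representatives and crossings.** Fix an active lower block and write $a=a_N$. For an upper block, all definitions and proofs apply after reversing both lists and negating all functions and labels.

Cover $\mathcal B$ by closed subsets of $C^q$ diameter at most $\sqrt a$, as in Lemma 5. For each subset and each nondecreasing sequence $\theta\in(a\mathbb Z)^m$, select a member $\bar g$ with $\max_i|\bar g(v_i')-\theta_i|\le a$, if one exists. The selected functions form a set $\mathcal N_I$ that depends only on $\mathbf z'$. We say that $\bar g\in\mathcal N_I$ *represents* $g$ if
$$\|g-\bar g\|_{C^q}\le\sqrt a,\qquad \max_i|g(v_i')-\bar g(v_i')|\le2a .$$

For each $\bar g$, choose quantiles $t^-$ and $t^+$ with
$$\nu(\bar g<t^-)\le\frac{N}{4c_\rho m}\le\nu(\bar g\le t^-),\qquad \nu(\bar g>t^+)\le\frac1{8c_\rho}\le\nu(\bar g\ge t^+).$$
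Fix $c_0>0$ so that every ball of radius $c_0$ has $\nu$-measure at most $1/(16c_\rho)$. Draw $P^-$ uniformly from $\{\bar g\le t^-\}$. Then draw $P^+$ uniformly from the points of $\{\bar g\ge t^+\}$ at distance at least $c_0$ from $P^-$. Let $\ell$ be the segment from $P^-$ to $P^+$, and let $U$ be independent and uniform on $(0,a)$.

For $t$ in $\mathcal T=a\mathbb Z\cap[t^-,t^+-a]$, let $X_t$ be the first point of $\ell$ at which $\bar g=t+U$. Its law $\mu_t$ has a density $w_t$ with respect to $\nu$ (Lemma 10). We take $w_t=0$ outside $\{t\le\bar g\le t+a\}$, and define
$$\hat\mu_t(W)=\frac1m\sum_{i=1}^mw_t(v_i)\mathbf 1_W(v_i).$$
None of these constructions uses $p$.

Below, $C_*$ is a sufficiently large constant and $C_0$ is the constant of Lemma 10.

*Algorithm 3 (one run).* Choose $g\in\mathcal B$ satisfying the following conditions, and return $\nabla g$.

- **(C0)** $\big\|\frac1m\sum_i(y_i-g(v_i))\Phi_{v_i}\big\|_{\mathcal G}\le C_*m^{-1/2}$.
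- **(C1)** $\|B(g-\hat f)\|\le C_*\varepsilon$.
- **(C2)** If $h=h_n$: $\|A_h(g-\hat f)\|\le C_*\varepsilon$.
- **(C3)** If $h<h_n$: $g$ is ordered on $\mathbf z$, and $\sum_IH_I(y-g)^2\le C_*D$, where $y-g=(y_i-g(v_i))_i$.
- **(C4)** If $h<h_n$: for each active block, some $\bar g\in\mathcal N_I$ represents $g$ and satisfies $\hat\mu_t(|g-\bar g|>C_0a_N)\le1/(8c_\rho)$ for all $t\in\mathcal T$.

If there is no such $g$, impose only (C0). If that also fails, return $0$.

All selections are from closed subsets of the compact metric space $(\mathcal B,\|\cdot\|_{C^q})$, and they can be made measurably.

*Algorithm 4 (confidence $1-\delta$).* Given a sample of total size $m$, let $L$ be the least odd integer with $L\ge32\log(4/\delta)$. Let $m'$ be the largest power of two with $m'\le m/(2L)$. Run Algorithm 3 on $L$ disjoint pairs of subsamples of size $m'$. Return the pointwise, coordinatewise median $\vec f_{\mathbf z}$ of the outputs. If there is no such $m'>m_0$, return $0$.

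## 4. Theoretical Analysis

Two functions that order all vertices in the same way differ by a function of the rank. The variation of this difference is controlled by its gradient along a segment, which makes the problem one-dimensional. In high dimension, however, agreement on a sample says little about the order along a segment. Condition (C4) supplies the missing control.

Several tools are standard. Lemma 5 is the perceptron covering argument (see [11]), and Lemma 6 is a margin bound of the type in [12]. Lemma 8 uses the duality between ridge regression and balancing weights [13]. Lemma 9 adapts wavelet thresholding [14], and (9) is the potential estimate behind the Poincaré inequality [15, Section 7.8]. We include their proofs.

### 4.1. Preliminary Results

In this subsection $m>m_0$ is the size of each sample in Algorithm 3, and (A1) is assumed. Lemmas 8–12 also assume (A2) and (A3).

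**Lemma 5.** *For $1/m\le a\le1$, the set $2\mathcal B$ is covered by $\exp(Ca^{-2}\log m)$ closed sets of $C^q$ diameter at most $a$. Consequently $\log|\mathcal N_I|\le Ca_N^{-1}\log m$. Every $g\in\mathcal B$ that is ordered on $\mathbf z'$ has a representative in $\mathcal N_I$.*

*Proof.* By (1), there is a set $\Lambda$ of at most $m^C$ functionals $u\mapsto\pm\partial^\gamma u(v)$ such that
$$\|u\|_{C^q}\le\max_{\lambda\in\Lambda}\lambda(u)+a/4\qquad(u\in2\mathcal B).$$
Regard them as elements of $\mathcal G$, of norm at most $C_1$.

Given $g\in2\mathcal B$, start from $u=0$. While some $\lambda\in\Lambda$ has $\lambda(g-u)>a/4$, add $a\lambda/(4C_1^2)$ to $u$. Each step lowers $\|g-u\|_{\mathcal G}^2$ by at least $a^2/(16C_1^2)$. The process stops within $Ca^{-2}$ steps, with $g-u\in2\mathcal B$, and so with $\|g-u\|_{C^q}\le a/2$. Counting the possible sequences of steps gives the cover.

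Now let $a=a_N$. At most $(m+1)^{C/a}$ nondecreasing sequences $\theta$ can lie within $a$ of a function in $\mathcal B$. This bounds $|\mathcal N_I|$. If $g$ is ordered on $\mathbf z'$, the sequence $\theta_i=a\lfloor\max_{j\le i}g(v_j')/a\rfloor$ lies within $a$ of $g(v_i')$, because $\Delta\le a$. The corresponding selection represents $g$. □

Let $\rho_m$ be the empirical measure of the vertices of either sample. Put $\eta(a)=C\log m/(m\min\{a,1\}^2)$ with $C$ sufficiently large.

**Lemma 6.** *With probability at least $1-1/m$, for both samples and all $u\in2\mathcal B$, $t\in\mathbb R$ and $a>0$,*
$$\rho_V(u>t+a)\le2\rho_m(u>t)+\eta(a),\qquad \rho_m(u>t+a)\le2\rho_V(u>t)+\eta(a).\tag{5}$$
*On this event,*
$$\|u\|_\rho^2\le\frac Cm\sum_iu(v_i)^2+\frac{C\log^2m}{m}.\tag{6}$$

*Proof.* It suffices to treat dyadic $a\in[m^{-1/2}/2,1]$. Take a uniform $a/4$-net of $2\mathcal B$ from Lemma 5, and consider its superlevel sets at levels in $(a/4)\mathbb Z$. There are at most $\exp(Ca^{-2}\log m)$ such sets. For every $u$ and $t$, one of them, $W$, satisfies $\{u>t+a\}\subset W\subset\{u>t\}$.

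By Chernoff's inequality, each of $\rho_V(W)$ and $\rho_m(W)$ is at most twice the other plus $Cx/m$, except with probability $2e^{-x}$. A union bound gives (5). For (6), apply (5) to $\pm u$ with $t=a$, and integrate $8a\,\rho_V(|u|>2a)$ over $1/m\le a\le C$. □

**Lemma 7.** *As operators on $L^2(\nu)$,*
$$\|A_h\|\le C/h,\qquad \|A_h\|_{HS}^2\le Ch^{-2-n},\qquad \|B\|_{HS}^2\le Cm\varepsilon^2 .$$
*For $u\in\mathcal G$,*
$$\|\nabla u-A_hu-Bu\|\le C\varepsilon\|u\|_{\mathcal G}.\tag{7}$$

*Proof.* Equivalence of norms on polynomials and rescaling give
$$|A_su(v)|^2\le Cs^{-2-n}\int_{O_{v,s}}u^2\,d\nu .$$
This gives the Hilbert–Schmidt bound for $A_s$. Since $O_{v,s}$ lies within distance $Cs$ of $v$, Fubini's theorem gives $\|A_s\|\le C/s$.

Taylor's formula and (1) give $|\nabla u(v)-A_su(v)|\le Cs^{\beta-1}\|u\|_{\mathcal G}$ for every $v$. Thus $\nabla=A_h+\sum_jT_j$ on $\mathcal G$. As the bound is pointwise, $T_j:\mathcal G\to L^2(\nu)^n$ has Hilbert–Schmidt norm at most $Cs_j^{\beta-1}$. Hence $\operatorname{rank}\Pi_j\le Cs_j^{2\beta-2}/\varepsilon_j^2$. On $L^2(\nu)$ we obtain
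$$\|\Pi_jT_j\|_{HS}\le Cs_j^{-1}\cdot s_j^{\beta-1}/\varepsilon_j=C\sqrt m\,\varepsilon_j .$$
Also $\|(I-\Pi_j)T_ju\|\le\varepsilon_j\|u\|_{\mathcal G}$. Since $\beta>2$, we have $\sum_j\varepsilon_j\le C\varepsilon$, and the remaining claims follow. □

**Lemma 8.** *For every deterministic Hilbert–Schmidt operator $T$ on $L^2(\nu)$ with values in a Hilbert space, $\mathbb E\|T(\hat f-f)\|^2\le C\|T\|_{HS}^2/m$.*

*Proof.* It suffices to show that $\mathbb E\langle\hat f-f,\psi\rangle^2\le C\|\psi\|^2/m$ for $\psi\in L^2(\nu)$. Put
$$Sg=(g(v_i))_i,\qquad \Psi=\int\psi(v)\Phi_v\,d\nu,\qquad u=(S^*S+I)^{-1}\Psi .$$
Then $\langle\hat f-f,\psi\rangle=\langle y-Sf,Su\rangle-\langle f,u\rangle_{\mathcal G}$. Given the vertices, its second moment is at most $C(|Su|^2+\|u\|_{\mathcal G}^2)$.

For any $\gamma\in\mathbb R^m$,
$$|Su|^2+\|u\|_{\mathcal G}^2=\langle u,\Psi\rangle_{\mathcal G}=\langle Su,\gamma\rangle+\langle u,\Psi-S^*\gamma\rangle_{\mathcal G}.$$
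By Cauchy–Schwarz, this quantity is at most $|\gamma|^2+\|\Psi-S^*\gamma\|_{\mathcal G}^2$. Choose $\gamma_i=\psi(v_i)/(mp(v_i))$. Then $S^*\gamma$ is an average of independent vectors with mean $\Psi$. Both terms have expectation at most $Cm^{-1}\int\psi^2p^{-1}d\nu$. □

Lemmas 9–12 concern the case $h<h_n$. For $x\in\mathbb R^I$, write $\operatorname{dv}(x)=\sum_i(x_i-x_{i+1})_+$ for its downward variation.

**Lemma 9.** *We have $\mathbb E\sum_IH_I(y-f)^2\le CD$. If $\xi=f-g$ and $x\in\mathbb R^I$ satisfies $\max_{i\in I}|x_i-\xi(v_i)|\le b$, then*
$$\sum_{i\in I}\xi(v_i)^2\le C\Big(\sqrt{N/D_N}\,\operatorname{dv}(x)+Nb^2+\log^4m+H_I(y-f)^2+H_I(y-g)^2\Big).\tag{8}$$

*Proof.* Condition on the vertices, which determine the order. Hoeffding's inequality gives $\mathbb P(|\langle y-f,\psi\rangle|>t)\le2e^{-t^2/(2M^2)}$. Hence the term of $\psi$ in $H_I(y-f)^2$ has mean at most $4M^2e^{-\lambda_\psi^2/(2M^2)}$. These means sum to at most $CD_N$, and (4) proves the first claim.

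For the second claim, number the coordinates $1,\dots,N$. Fix a level $l$ and put $s=N2^{-l}$. The first Haar vector, the last one and the constant vector each have coefficient at most $|x|$ in absolute value. The other coefficients, if any, have absolute sum at most $\sqrt s$ times the total variation of $x$ on $\{s+1,\dots,N-s\}$. That variation is at most $2\operatorname{dv}(x)+x_{N-s}-x_{s+1}$.

Comparison with the means of the last and the first $s$ coordinates shows that $x_{N-s}$ and $-x_{s+1}$ are at most $\operatorname{dv}(x)+|x|/\sqrt s$. So level $l$ has absolute sum at most $4\sqrt s\operatorname{dv}(x)+5|x|$. Summing over levels,
$$\sum_\psi\lambda_\psi|\langle x,\psi\rangle|\le C\sqrt{N/D_N}\,\operatorname{dv}(x)+C|x|\log^2m .$$
Since $\xi=(y-g)-(y-f)$ on the sample,
$$|x|^2\le\langle x,\xi\rangle+|x|b\sqrt N\le2\sum_\psi\lambda_\psi|\langle x,\psi\rangle|+|x|\big(H_I(y-f)+H_I(y-g)+b\sqrt N\big).$$
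Absorb the terms linear in $|x|$, and use $\sum_{i\in I}\xi(v_i)^2\le2|x|^2+2Nb^2$. □

**Lemma 10.** *Fix an active lower block and $\bar g\in\mathcal N_I$. For measurable $\phi\ge0$,*
$$\mathbb E_\ell\int_\ell\phi\,ds\le C(m/N)^{1-1/n}\int\phi\,d\nu .\tag{9}$$
*The density $w_t$ exists and satisfies $w_t\le Cm/(Na)$. There is a constant $C_0\ge4$ such that, on the event of Lemma 6, every $g\in\mathcal B$ represented by $\bar g$ satisfies*
$$\mathbb P_\ell\Big(\sup_\ell|g-\bar g|>C_0a\Big)\le\frac1{16c_\rho^2}.\tag{10}$$
*If $g$ is also ordered on $\mathbf z$, then*
$$t^--5a\le g(v_i)\le t^++5a\qquad(i\in I).\tag{11}$$

*Proof.* Given $P^-=x$, the point $P^+$ has a bounded density. So the direction of $\ell$ has a bounded density on the sphere. In polar coordinates, the conditional mean of $\int_\ell\phi$ is at most $C\int\phi(v)|v-x|^{1-n}d\nu(v)$. For any set $S$ we have $\int_S|v-x|^{1-n}d\nu(x)\le C\nu(S)^{1/n}$. Averaging over $x\in\{\bar g\le t^-\}$ proves (9).

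If $X_t\in W$, then $t+U\in\bar g(W\cap\ell)$. This set has measure at most $C\operatorname{length}(W\cap\ell)$, because $\bar g$ is Lipschitz. Thus (9) gives $\mu_t(W)\le Cm\,\nu(W)/(Na)$.

Next put $e=g-\bar g$ and $W=\{|e|>3a\}$. Applying (5) to $\pm e$ on $\mathbf z'$ gives $\rho_V(W)\le2\eta(a)$. By (A2), (4), (9) and Markov's inequality,
$$\operatorname{length}(W\cap\ell)\le s:=C\log^2m/D$$
except with probability $1/(16c_\rho^2)$. We have $4q>2\beta+1$, since $q\ge2$ and $\beta\le q+1$. So (3) gives $s^{2q}\le d\le a$ and $4qs\le c_0$ for large $m$.

On such a segment, any point $x$ lies in a subsegment of length $4qs$. Divide it into $2q$ equal pieces, and choose a point outside $W$ in every second piece. These $q$ points are at least $2s$ apart, and $|e|\le3a$ at each of them. Lagrange interpolation gives
$$|e(x)|\le C\big(a+s^q\|e\|_{C^q}\big)\le C_0a .$$
This proves (10).

Finally, by (5), the number of vertices of $\mathbf z$ with $g<t^--4a$ is at most
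$$m\big(2\rho_V(\bar g<t^-)+2\rho_V(W)+\eta(a)\big)\le N/2+5m\eta(a)\le N,$$
because $m\eta(a)\le CN\log^2m/D$. For $i\in I$, some $j\le i$ therefore has $g(v_j)\ge t^--4a$. Hence $g(v_i)\ge t^--5a$. In the same way, at most $m/4+5m\eta(a)\le m/2$ vertices have $g>t^++4a$. Since $i\le m/2$, some $j\ge i$ has $g(v_j)\le t^++4a$. This proves (11). □

Define the quartiles of $f$ under $\mu_t$ by
$$\phi_t^-=\inf\{s:\mu_t(f\le s)\ge1/4\},\qquad \phi_t^+=\sup\{s:\mu_t(f\ge s)\ge1/4\}.$$

**Lemma 11.** *With probability at least $1-2/m$, the event of Lemma 6 holds, $f$ satisfies (C4), and for all active blocks, all $\bar g\in\mathcal N_I$ and all $t\in\mathcal T$,*
$$\hat\mu_t(f\le\phi_t^-)\ge\frac3{16c_\rho},\qquad \hat\mu_t(f\ge\phi_t^+)\ge\frac3{16c_\rho}.\tag{12}$$

*Proof.* Condition on $\mathbf z'$. The weights $w_t$ are then fixed, and so are the three sets
$$\{f\le\phi_t^-\},\qquad\{f\ge\phi_t^+\},\qquad\{|f-\bar g|>C_0a\}.$$
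For each such set $W$, the mean of $\hat\mu_t(W)$ lies between $\mu_t(W)/c_\rho$ and $c_\rho\mu_t(W)$. By Bernstein's inequality and $w_t\le Cm/(Na)$, it deviates from its mean by more than $1/(16c_\rho)$ with probability at most $2e^{-cNa}$.

A block has at most $\exp(Ca^{-1}\log m)$ pairs $(\bar g,t)$, while $Na\ge a^{-1}D/\log m$. By (3), the total failure probability over all blocks is at most $1/m$. Outside this event (12) holds. By Lemma 5, $f$ has a representative in each $\mathcal N_I$. For that representative, (10) bounds the weight in (C4) by $1/(16c_\rho)+1/(16c_\rho)$. □

The next lemma is the central step.

**Lemma 12.** *On the event of Lemma 11, let $g\in\mathcal B$ be ordered on $\mathbf z$ and satisfy (C4). Put $\xi=f-g$. For every active block there is $x\in\mathbb R^I$ with*
$$\max_{i\in I}|x_i-\xi(v_i)|\le Ca_N,\qquad \operatorname{dv}(x)\le C(m/N)^{\frac12-\frac1{2n}}\|\nabla\xi\|.\tag{13}$$

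*Proof.* Take $\bar g$ from (C4). Put $b=(C_0+2)a\ge6a$, and write $f_i,g_i,\xi_i$ for the values at $v_i$.

*Step 1: a function of the level.* Let $Q_t$ be the quantile function of $\xi(X_t)$, and set
$$\zeta_t=3\int_{1/3}^{2/3}Q_t(s)\,ds .$$
The $L^1$ distance between two quantile functions is at most the $L^1$ distance between the random variables. The points $X_t$ occur along $\ell$ in the order of $t$. Hence, by Cauchy–Schwarz and (9),
$$\sum_{t,\,t+a\in\mathcal T}|\zeta_{t+a}-\zeta_t|\le3\,\mathbb E_\ell\int_\ell|\nabla\xi|\,ds\le C(m/N)^{\frac12-\frac1{2n}}\|\nabla\xi\|.\tag{14}$$

*Step 2: comparison with the sample.* Each of the events $\xi(X_t)\le\zeta_t$ and $\xi(X_t)\ge\zeta_t$ has probability at least $1/3$. By (10), $|g(X_t)-t|\le b-a$ except with probability $1/16$. Since $1/3-1/16>1/4$, we obtain
$$\phi_t^-\le t+\zeta_t+b-a,\qquad \phi_t^+\ge t+\zeta_t-b+a .$$

By (12) and (C4), some vertex $v_j$ has $w_t(v_j)>0$, $f_j\le\phi_t^-$ and $|g_j-\bar g(v_j)|\le C_0a$. In particular, $|g_j-t|\le b-a$. If $g_i<t-b$, then $g_j>g_i+\Delta$. This forces $i<j$, and so $f_i\le f_j+a$. The same argument applies to $\phi_t^+$. Therefore, for all $i$ and all $t\in\mathcal T$,
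$$g_i<t-b\ \Rightarrow\ f_i\le t+\zeta_t+b,\qquad g_i>t+b\ \Rightarrow\ f_i\ge t+\zeta_t-b.\tag{15}$$

*Step 3: large decreases of $\xi$.* Suppose $i<j$ lie in $I$ and $\xi_i-\xi_j>12b$. Since $f_j\ge f_i-a$, we have $g_j-g_i>12b-a$. Let $t$ be the least multiple of $a$ above $g_i+b$, and let $t'$ be the greatest multiple of $a$ below $g_j-b$. Then $t<t'$, and (11) places both in $\mathcal T$. By (15), $\xi_i\le\zeta_t+3b$ and $\xi_j\ge\zeta_{t'}-3b$. Thus
$$\xi_i-\xi_j\le2(\zeta_t-\zeta_{t'}).\tag{16}$$

*Step 4: construction of $x$.* Put $x_{N+1}=\xi_{N+1}$. For later $i\in I$, put $x_i=x_{i-1}$ if $|\xi_i-x_{i-1}|\le12b$, and $x_i=\xi_i$ otherwise. Then $|x_i-\xi_i|\le12b$.

Each downward jump of $x$ equals $\xi_i-\xi_j>12b$ for two successive indices $i<j$ at which $x$ is set equal to $\xi$. If $(i',j')$ is a later such pair, then $j\le i'$, so $g_j-b<g_{i'}+b$. The intervals $[t,t']$ attached to different jumps are therefore disjoint. Summing (16) and using (14) proves (13). □

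The error of one run now follows.

**Theorem 13.** *Under (A1)–(A3), the output of Algorithm 3 satisfies $\|\nabla g-\nabla f\|_\rho\le C\varepsilon$ with probability at least $7/8$. Under (A1) and $p\le c_\rho$ alone, it satisfies $\|\nabla g-\nabla f\|_\rho\le Cm^{-1/12}$ with probability at least $7/8$.*

*Proof.* We first check that $f$ is feasible. For $g=f$, the square of the left side of (C0) has mean at most $C/m$. Lemmas 7 and 8 give $\mathbb E\|B(f-\hat f)\|^2\le C\varepsilon^2$. They give the same bound for $A_h$ when $h=h_n$, because then $h^{-2-n}=m\varepsilon^2$. Lemma 9 treats (C3), and Lemma 11 treats (C4). By Markov's inequality, for large $C_*$, there is an event of probability at least $7/8$ on which $f$ is feasible and, when $h<h_n$, the event of Lemma 11 holds.

On this event put $\xi=f-g$ and $E=\|\nabla\xi\|$. By (C1) and (7),
$$E\le\|A_h\xi\|+C\varepsilon\le Ch^{-1}\|\xi\|+C\varepsilon.\tag{17}$$
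If $h=h_n$, the first inequality and (C2) give $E\le C\varepsilon$.

Let $h<h_n$. On an active block, the vector $x$ of Lemma 12 satisfies
$$\sqrt{N/D_N}\,\operatorname{dv}(x)\le C\sqrt{m/D}\,(N/m)^{1/(4n)}E=Cd^{-1}(N/m)^{1/(4n)}E .$$
These terms form a geometric series over the blocks. An inactive block contributes at most $CN\le CNa_N^2$ to $\sum_i\xi(v_i)^2$, and the indices $1$ and $m$ contribute at most $C$. Summing (8) and using (3), (4) and (C3), we obtain
$$\sum_{i=1}^m\xi(v_i)^2\le C(E/d+D).$$
Now $1/(md)=d/D\le dh$ and $d=h\varepsilon$. So (6) and (A2) give
$$\|\xi\|^2\le C(dhE+d^2)=Ch^2(\varepsilon E+\varepsilon^2).$$
With (17), this yields $E^2\le C(\varepsilon E+\varepsilon^2)$. Hence $E\le C\varepsilon$, and $p\le c_\rho$ proves the first claim.

For the second claim, with probability at least $7/8$ the event of Lemma 6 holds and $f$ satisfies (C0). The output then satisfies (C0) too, so
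$$\frac1m\sum_i\xi(v_i)^2=\Big\langle\xi,\frac1m\sum_i\xi(v_i)\Phi_{v_i}\Big\rangle_{\mathcal G}\le Cm^{-1/2}.$$
By (6), $\|\xi\|_\rho^2\le Cm^{-1/2}$.

Let $\chi_a$ denote clipping to $[-a,a]$. On every chord of $V$ parallel to an axis, integration by parts and (1) give
$$\int\mathbf 1_{\{|\xi|<a\}}(\xi')^2=[\chi_a(\xi)\xi']-\int\chi_a(\xi)\xi''\le Ca .$$
Since $p\le c_\rho$ and $\nabla\xi$ is bounded,
$$\|\nabla\xi\|_\rho^2\le Ca+C\rho_V(|\xi|\ge a)\le Ca+Ca^{-2}m^{-1/2}.$$
Take $a=m^{-1/6}$. □

### 4.2. Main Results

From now on $m$ is the total sample size. The first main result is the learning rate.

**Theorem 14.** *Assume (A1)–(A3). For all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$, the output of Algorithm 4 satisfies*
$$\|\vec f_{\mathbf z}-\nabla f_\rho\|_\rho\le C\,\varepsilon(m,\Delta)\sqrt{\log(4/\delta)},\tag{18}$$
*where $\varepsilon(m,\Delta)$ is given by (2). If only (A1) and $p\le c_\rho$ hold, then (18) holds with $m^{-1/12}$ in place of $\varepsilon(m,\Delta)$.*

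*Proof.* If there is no admissible $m'>m_0$, then $m\le CL$. Both claims are then trivial, because $\varepsilon\ge m^{-1/2}$ and $\nabla f$ is bounded.

Otherwise call a run good if it satisfies the relevant bound of Theorem 13. By Hoeffding's inequality, at least $3L/4$ runs are good, except with probability $e^{-L/32}\le\delta$. At each point and in each coordinate, at least $L/2$ outputs are at least as far from the true value as their median is. At least $L/4$ of these are good. Hence
$$|\vec f_{\mathbf z}-\nabla f|^2\le\frac4L\sum_{j\text{ good}}|\nabla g_j-\nabla f|^2 .$$
Integrate against $\rho_V$. Every exponent of $1/m$ in (2) is at most $1/2$, and $m/m'\le4L$. So $\varepsilon(m',\Delta)\le2\sqrt L\,\varepsilon(m,\Delta)$, and the same holds for $m^{-1/12}$. □

The second main result shows that the rate is optimal in both $m$ and $\Delta$.

**Theorem 15.** *For all $m\ge1$ and $\Delta>0$, there are a kernel $K$, a class function $r$, and a finite family of distributions satisfying (A1)–(A3) with $p=1$, such that every estimator $\vec g$ satisfies*
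$$\max_\rho\ \mathbb P\big(\|\vec g-\nabla f_\rho\|_\rho\ge c\,\varepsilon(m,\Delta)\big)\ge1/7 .$$
*The estimator may know $K$, $p$ and $r$. The classes are strictly ordered by $f_\rho$.*

*Proof.* Put $J=\lfloor D\rfloor\ge D/2$. Fix a smooth function $\phi_*\ge0$ that is nonconstant on $V$ and vanishes on a cube $V_0\subset V$. We construct functions $\phi_0,\dots,\phi_J$ in two cases.

*Case $h>h_1$.* Here $d\le\Delta$. Put $\phi_0=\phi_*$. Place $\lceil h^{-n}\rceil$ disjoint cubes of side $ch$ in $V_0$. By (3), we can form $J$ disjoint groups of equal size that contain at least half of these cubes. Let $\phi_l$ be $h^\beta$ times the sum of rescaled copies of a fixed smooth bump, one in each cube of group $l$.

*Case $h=h_1$.* Here $D=1/h$. Put $\phi_0(v)=v^1$. Choose $J$ disjoint intervals of length $ch$ in the projection of $V_0$ on the first axis. Let $\phi_l$ be $h^\beta$ times a rescaled smooth bump in the variable $v^1$, supported in the $l$th interval.

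In both cases $\phi_1,\dots,\phi_J$ have disjoint supports, each of measure at most $C/J$, and
$$|\partial^\gamma\phi_l|\le Ch^{\beta-|\gamma|}\quad(|\gamma|\le\sigma+1),\qquad \|\nabla\phi_l\|^2\ge ch^{2\beta-2}/J .$$
For $\omega\in\{-1,1\}^J$, define
$$K(u,v)=c_1\sum_{l=0}^J\nabla\phi_l(u)\cdot\nabla\phi_l(v),\qquad f_\omega=c_2\phi_0+\frac{c_3}{\sqrt J}\sum_{l=1}^J\omega_l\phi_l .$$
We choose $c_1,c_2,c_3$ small, in that order. At most one term with $l\ge1$ contributes to $K$ at any point, and $2\beta-2=\sigma$. So $\|K\|_{C^\sigma}\le\kappa^2$. Also $\|\nabla f_\omega\|_{\mathcal H_K^n}^2\le n(c_2^2+c_3^2)/c_1\le R^2$ and $|f_\omega|\le M/2$.

Since $h^\beta/\sqrt D=d$, the perturbation $f_\omega-c_2\phi_0$ is at most $Cc_3d$ in absolute value, and its gradient is at most $Cc_3\varepsilon$. Let the classes be the nonempty bands
$$\{j\Delta/2\le c_2\phi_0<(j+1)\Delta/2\},\qquad j\in\mathbb Z,$$
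numbered from the top. In the first case, the perturbation is at most $\Delta/4$ and is supported where $\phi_0=0$. In the second case, $f_\omega$ is a function of $v^1$ with slope in $[c_2/2,3c_2/2]$. In both cases the classes are strictly ordered by $f_\omega$, and (A3) holds. They do not depend on $\omega$.

Let $y\in\{-M,M\}$ have conditional mean $f_\omega(v)$. Changing one sign gives a Kullback–Leibler divergence between the sample laws of at most $Cc_3^2md^2/J\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

We finish with Assouad's argument (see [16]). Estimate $\omega_l$ by the sign whose gradient is closer to $\vec g$ in $L^2$ on the support of $\phi_l$. For uniformly random $\omega$, each sign is wrong with probability at least $1/4$. Hence at least $J/8$ signs are wrong with probability at least $1/7$. Each wrong sign contributes at least $c_3^2\|\nabla\phi_l\|^2/J\ge c\varepsilon^2/J$ to the squared error. □

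*Remark 16.* The sharp rate fails under the density conditions of [1] alone. Let $V=[0,1]$. Let $p$ be proportional to a smooth density on $[1/8,1/4]$ plus a smooth bump of width $w$ and height $w^\tau$ at $3/4$. These densities are uniformly $\tau$-Hölder and vanish near the boundary.

Take two fixed smooth increasing functions that agree on $[0,1/2]$ and differ by $c(v-3/4)$ near $3/4$. Their derivatives lie in the space of a smooth kernel of rank two, and short intervals serve as classes for both. With labels $\pm M$, the divergence is $O(mw^{3+\tau})$, while the squared distance between the gradients has order $w^{1+\tau}$. Taking $w\asymp m^{-1/(3+\tau)}$, the two-point bound shows that no estimator has a uniform exponent above $(1+\tau)/(6+2\tau)\le5/22<1/4$.

## 5. Comparison of Learning Rates

Theorem 15 with $\Delta=2M$ shows that a method that ignores the classes cannot improve on the first term of (2). That term has Stone's exponent [5] at smoothness $\beta+n/2$, and we claim no novelty for it. The contribution of this paper is the gain below that term and its exact dependence on $\Delta$. For $n\ge2$, the gain begins when $\Delta$ falls below order $m^{-1/4}h_n^{\beta/2}$, and it is complete at $\Delta=m^{-(\sigma+3)/(2\sigma+8)}$.

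**Table 1:** Exponents $\theta$ in the error $m^{-\theta}$.

| $n$ | $\sigma$ | Bound in [1] | Best possible without classes | Theorem 14, fine classes |
|---|---|---|---|---|
| 2 | 3 | $<0.022$ | 0.278 | 0.286 |
| 100 | 3 | $<0.002$ | 0.251 | 0.286 |
| 100 | 10 | $<0.002$ | 0.259 | 0.393 |

Without classes, the optimal exponent tends to $1/4$ as $n$ grows, for every fixed $\sigma$. With fine classes it equals $(\sigma+1)/(2\sigma+8)$ for every $n$, and this tends to $1/2$ as $\sigma$ grows.

## 6. Conclusions

The minimax rate for gradient learning with ordered classes is (2), with no logarithmic loss. Fine classes remove the dimension from the exponent, using no vertices beyond the labelled sample.

Optimality is in the worst case over kernels of given smoothness, and a particular kernel may allow a faster rate. The constants depend on $n$. The algorithm differs from the iteration of [1]: it needs $\Delta$ and the bounds in (A1) and (A2), and (C4) ranges over exponentially many representatives. We leave open whether a polynomial-time method attains the same rate.
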